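# The Noise Threshold of Channelwise Convex Relaxation for Optical Flow on Random Textures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channelwise convex relaxation represents $N\times N$ optical flow labels by about $2N$ variables per pixel. We determine how much noise tolerance this reduction costs. Our model has white noise textures with a periodic color range, Gaussian noise, and a pointwise data term. For large gray value images and flows of small total variation, the relaxation recovers the flow up to a mean residual of $(1+o(1))\pi^2/(12N)$, and no regularizer or weight raises this threshold. The nonconvex energy tolerates every mean residual below $1/4$. A constant factor above the threshold, and for large total variation weights, the relaxed minimizer is with high probability a linear ramp that does not depend on the images. Among all liftings of $L$ labels to $m$ moments per pixel, with $L^\delta\le m=o(L)$, the best gray value threshold is $(1+o(1))\,m/(2L)$. The channelwise relaxation attains the fraction $\pi^2/12$ of this optimum.

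**Key words.** convex relaxation, functional lifting, optical flow, random assignment, phase transition

**AMS subject classifications.** 68U10, 49M29, 60C05

## 1. Introduction.

**1.1. Reduced liftings.** Functional lifting convexifies a labeling problem by assigning a probability distribution of labels to each pixel. For vector-valued labels this is expensive. The relaxations of [15, 8] therefore keep only one marginal per channel. Strekalovskiy, Chambolle, and Cremers [14] extended this representation to coupled regularizers and proved that their continuous relaxation agrees with the original energy on graph functions. Other reductions restrict the dual variables to piecewise linear or piecewise polynomial functions [5, 11, 3].

The known guarantees for liftings include maximality among convex extensions [12], a priori rounding bounds [13], and convergence of the duality gap as the dual space grows [3]. Statistical recovery has been studied for binary labels on grids [7] and for the linear relaxation of the Potts model [10], in both cases without reducing the label space. To our knowledge, the statistical cost of the reduction has not been examined.

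**1.2. Flow recovery.** The optical flow model of [14, section 5.1] is, on a pixel grid,

$$E(u)=\sum_{x\in\Omega}g(x,u(x))+\lambda\sum_{x\in\Omega}\|\nabla u(x)\|_2,\qquad g(x,t)=|I_1(x)-I_2(x+t)|. \tag{1.1}$$

With noise, each pixel has false matches that are cheaper than the true one. The regularizer rejects them because they differ from pixel to pixel. We ask: *how much noise can the regularizer still reject when it sees only the marginals?*

There is a simple obstruction. View $g(x,\cdot)$ as an $N\times N$ matrix and spread the mass at $x$ evenly over an optimal assignment of rows to columns. The assignments vary with $x$, but their marginals are all uniform, so the relaxed regularizer vanishes. The true flow thus competes with a random assignment problem at every pixel. We show that this competitor determines the threshold.

**1.3. Contributions.** All results concern the random model of section 2.1, with $c$ color channels and mean true residual $\eta$. Recovery statements assume a flow of small total variation and a suitable weight.

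- We locate the threshold of the channelwise relaxation up to a factor $1+O(1/N)$. It is the cost per row $\tau\asymp N^{-1/c}$ of a random assignment, and failure above it holds for every regularizer (Theorem 3.1). The nonconvex energy recovers the flow for all $\eta<1/4$ (Proposition 2.3).
- For $\eta\ge K\tau$ and large total variation weights, the unique relaxed minimizer is with high probability independent of the images (Theorem 3.1(iii)).
- Recovery below the threshold persists when the search window grows with the image (Theorem 3.4).
- No lifting of $L$ labels to $m$ moments has a threshold above $\frac{\sqrt c}{2}(m/L)^{1/c}$. For $L^\delta\le m=o(L)$ this order is attained, and for $c=1$ so is the constant (Theorem 4.1).

## 2. Convex relaxation of random matching problems.

**2.1. Image model.** Let $\Omega=\{1,\dots,n\}^2$, $\Lambda=\{0,\dots,N-1\}^2$, and $L=N^2$. Colors lie in the torus $\mathbb R^c/\mathbb Z^c$, and $|\cdot|$ is the Euclidean distance to zero. The colors $I_2(y)$, $y\in\mathbb Z^2$, are independent and uniform. Given a deterministic flow $u^*:\Omega\to\Lambda$, let

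$$I_1(x)=I_2(x+u^*(x))+\sigma\xi(x),\qquad 0<\sigma\le1,$$

with independent standard Gaussian vectors $\xi(x)$. We write $g_x^*=g(x,u^*(x))$ and $\eta=\mathbb E g_x^*$, and we omit $x$ when the pixel is fixed.

Constants $C$ and $C_p$ depend only on $c$ and on their subscript. Constants $C'$ may depend on $N$, $\sigma$, and the relaxation, but not on $n$ or the weight.

At one pixel, the $L-1$ false costs are independent of each other and of $g^*$. Their distribution function $F(s)$ is the volume of the part of $[-\frac12,\frac12]^c$ within distance $s$ of the origin. Hence, for $s\ge0$,

$$\min\{1,(2s/\sqrt c)^c\}\le F(s)\le(2s)^c,\qquad F(s/2)\ge2^{-c}F(s). \tag{2.1}$$

We have $g^*\le\sigma\|\xi\|_2$, and the density of $\sigma\xi$ on the torus is at most $C\sigma^{-c}$. Thus $\eta\asymp\sigma$ and

$$\mathbb E(g^*)^p\le C_p\eta^p,\qquad \mathbb P(g^*\le s)\le C(s/\eta)^c. \tag{2.2}$$

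For a false cost $G$ and $y\in\mathbb R$, integration gives

$$\mathbb E(y-G)_+\le Cy_+^{c+1},\qquad \mathbb E(y-g^*)_+\le Cy_+^{c+1}/\eta^c. \tag{2.3}$$

Pixels that are congruent modulo $N$ have disjoint search windows, so their cost arrays are independent.

**2.2. Lifting framework.** Following the dual subspace viewpoint of [5, 3], a *lifting* is a linear space $V\subset\mathbb R^\Lambda$ that contains the constants and does not depend on the images. A probability vector $\pi$ on $\Lambda$ is represented by its moments $[\pi]\in V^*$. We equip $V^*$ with the norm dual to $\|\cdot\|_\infty$. For a field $\mu$ of such moment vectors, set

$$\mathcal E(\mu)=\sum_xT_x(\mu(x))+R(\mu),\qquad T_x(\nu)=\min_{[\pi]=\nu}\langle g(x,\cdot),\pi\rangle=\max_{\gamma\in V,\ \gamma\le g(x,\cdot)}\langle\gamma,\nu\rangle. \tag{2.4}$$

Here $T_x$ is the largest convex function with $T_x([\delta_t])\le g(x,t)$ for all $t$. We write $[u]$ for the field $x\mapsto[\delta_{u(x)}]$ and $\bar\mu$ for the moments of the uniform distribution. Summing over pairs of adjacent pixels, define

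$$J(\mu)=\sum_{x\sim y}\|\mu(x)-\mu(y)\|,\qquad |Du|=\sum_{x\sim y}\|u(x)-u(y)\|_1.$$

We use two properties of regularizers.

- $R$ is *admissible* if it is nonnegative and vanishes on constant fields. It may depend on the images.
- $R$ is *of TV type with weight $\lambda$* if $R(\mu)\ge\lambda J(\mu)/C'$ and $R([u])\le C'\lambda|Du|$ for all $\mu$ and $u$.

Take any measurable choice of a minimizer $\mu$ and of plans $\pi_x$ attaining $T_x(\mu(x))$. The *accuracy* is

$$a_n=\mathbb E\,\frac1{n^2}\sum_x\pi_x(u^*(x)).$$

*Recovery* means $a_n\to1$. Except in Theorem 3.4, we let $n\to\infty$ with $N$ and $\sigma$ fixed. The positive results assume that

$$R\text{ is of TV type with weight }\lambda_n\to\infty,\qquad \lambda_n|Du^*|=o(n^2). \tag{2.5}$$

For example, a flow that is constant on a bounded number of convex regions has $|Du^*|=O(n)$, and any $1\ll\lambda_n\ll n$ is allowed.

**2.3. Concrete example: The channelwise relaxation.** Let $V$ consist of the functions $(i,j)\mapsto\alpha_i+\beta_j$, so that $\dim V=2N-1$. A moment vector is a pair of marginals $(\mu_1,\mu_2)$, and $\|\mu-\mu'\|=\max_i\|\mu_i-\mu_i'\|_1$. The variables of [14] are $v_i^j=\sum_{l\ge j}\mu_i(l)$.

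For every convex integrand $f\ge0$ with $f(0)=0$, the discrete energy [14, (4.2)–(4.4)] has the form (2.4) with an admissible $R$. Indeed, choosing the spatial dual field $\phi^x=0$ shows that this energy is at least $\sum_xT_x$. On constant fields it is at most $\sum_xT_x$, because $f^*\ge0$.

If $f$ is $\lambda$ times a norm, then $R$ is $\lambda$ times a sum of norms of $\nabla v(x)$, and so it is of TV type. For $TV_{l^2}$, with labels measured in pixels,

$$R(\mu)=\lambda\sum_x\Big(\sum_{i=1}^2\Big(\sum_j\|\nabla v_i^j(x)\|_2\Big)^2\Big)^{1/2},\qquad R(\mu)\ge\frac\lambda4J(\mu),\qquad R([u])\le\lambda|Du|. \tag{2.6}$$

Thresholding $v$ at $\frac12$ returns $u^*(x)$ wherever $\pi_x(u^*(x))>\frac12$.

**2.4. Criteria for recovery and failure.** For $\ell\le n$, partition $\Omega$ into rectangles with sides between $\ell$ and $2\ell$, called *blocks*. Let $\mu_Q$ be the mean of $\mu$ on a block $Q$, and let $J_Q$ be the part of $J$ inside $Q$. Joining each pair of pixels by a horizontal and a vertical segment gives

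$$\sum_{x\in Q}\|\mu(x)-\mu_Q\|\le2\ell J_Q(\mu). \tag{2.7}$$

**Lemma 2.1.** *Assume (2.5). Let $\gamma_x\in V$ satisfy $\gamma_x\le g(x,\cdot)$ and $\|\gamma_x\|_\infty\le C'$. Suppose that $\gamma_x$ depends only on $g(x,\cdot)$ and on auxiliary randomness drawn independently at each pixel. Then minimizers satisfy*

$$\mathbb E\sum_x\langle\mathbb E\gamma_x,\mu(x)\rangle\le\mathbb E\min\mathcal E+o(n^2). \tag{2.8}$$

*If $\mathbb E\gamma_x$ equals $\eta$ at $u^*(x)$ and is at least $\eta+\kappa$ elsewhere, for a fixed $\kappa>0$, then $a_n\to1$.*

*Proof.* Put $Z_x=\mathbb E\gamma_x-\gamma_x$ and choose $\ell\le n$ with $\ell\to\infty$ and $\ell=o(\lambda_n)$. By (2.7),

$$\sum_x\langle Z_x,\mu(x)\rangle\le\sum_Q\Big\|\sum_{x\in Q}Z_x\Big\|_\infty+C'\ell J(\mu).$$

The last term is at most $R(\mu)$ for large $n$. Each block sum splits into $N^2$ sums of independent centered vectors, so its expected norm is at most $C'\ell$. There are at most $n^2/\ell^2$ blocks. Since $\langle\gamma_x,\mu(x)\rangle\le T_x(\mu(x))$, we obtain (2.8).

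Under the last hypothesis, the left side of (2.8) is at least $n^2(\eta+\kappa(1-a_n))$. Comparison with $[u^*]$ bounds the right side by $n^2\eta+o(n^2)$. ∎

**Lemma 2.2.** *If $R\ge0$ and $\mathbb E\min\mathcal E\le n^2e$ for some $e>0$, then*

$$a_n\le1-C^{-1}(1-e/\eta)_+^2\qquad\text{and}\qquad a_n\le C(e/\eta)^{c/(c+1)}. \tag{2.9}$$

*Proof.* For a uniformly random pixel $x$, put $P=\pi_x(u^*(x))$. Then $\mathbb EP=a_n$ and $\mathbb E[Pg^*]\le e$. The Cauchy–Schwarz inequality and (2.2) give

$$\eta-e\le\mathbb E[(1-P)g^*]\le C\eta\sqrt{1-a_n}.$$

Also $a_n\le\mathbb P(g^*\le s)+e/s$ for every $s>0$. Take $s=\eta(e/\eta)^{1/(c+1)}$. ∎

**2.5. The unreduced problem.**

**Proposition 2.3.** *Assume (2.5) and $\eta<1/4$. Then the full lifting $V=\mathbb R^\Lambda$ recovers the flow, and so do the minimizers of (1.1) with weight $\lambda_n$.*

*Proof.* A false cost has mean at least $1/4$, so Lemma 2.1 applies with $\gamma_x=g(x,\cdot)$. The energy (1.1) is the special case in which $R$ is its regularizer on fields $[u]$ and $+\infty$ on all other fields. This $R$ is of TV type. ∎

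## 3. The channelwise threshold.

For a square matrix $G$, let $A(G)=\min_\omega\sum_iG_{i,\omega i}$, where $\omega$ ranges over permutations. Define

$$\tau=\frac{\mathbb EA(G)}{N-1},$$

where $G$ has size $N-1$ and independent entries of law $F$. Lemma 3.2 below shows that $\tau\asymp N^{-1/c}$.

By Aldous's theorem [1, 2], the expected assignment cost for independent uniform entries on $[0,1]$ tends to $\pi^2/6$. For $c=1$ our entries are uniform on $[0,\frac12]$, so

$$\tau=(1+o(1))\frac{\pi^2}{12N}.$$

For $N=50$, the leading term is about four out of 256 gray levels.

**Theorem 3.1.** *There are constants $K,C,N_0$, depending only on $c$, such that for $N\ge N_0$ the channelwise relaxation with an admissible regularizer has the following properties.*

(i) *If $\eta\le(1-C/N)\tau$ and (2.5) holds, then $a_n\to1$.*

(ii) *If $\eta>\tau$, then $a_n\le1-C^{-1}(1-\tau/\eta)^2$ for every $n$ and every flow. If in addition $\eta\le K\tau$ and (2.5) holds, then*

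$$\limsup_{n\to\infty}a_n\le\frac CN\cdot\frac{\eta}{\eta-\tau}.$$

(iii) *Let $\eta\ge K\tau$, and let $R$ be of TV type with $\lambda_n/\sqrt{\log n}\to\infty$. Then for arbitrary flows, with probability tending to one, the unique minimizer is $v_i^j(x)=1-j/N$ for all $x,i,j$.*

Thus, under (2.5), the limiting accuracy falls from $1$ to $O(1/(\varepsilon N))$ between $(1-\varepsilon)\tau$ and $(1+\varepsilon)\tau$. In case (iii), no rounding rule that uses only $v$ can find the flow.

**3.1. Assignment potentials.** Let $\mathcal D(G)$ be the set of optimal dual solutions. These are the matrices $h_{ij}=\alpha_i+\beta_j$ with $h\le G$ and $\sum_i\alpha_i+\sum_j\beta_j=A(G)$. If $G\ge0$ and $\omega$ is optimal, complementary slackness gives

$$h_{i,\omega i'}+h_{i',\omega i}=G_{i,\omega i}+G_{i',\omega i'}\ge0\qquad\text{for all }h\in\mathcal D(G). \tag{3.1}$$

For our costs, this implies $\|h\|_\infty\le\sqrt c/2$. The next lemma is proved in Appendix A.

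**Lemma 3.2.** *Let $G$ have size $M\ge2$ and independent entries of law $F$. Then $\mathbb EA(G)/M\asymp M^{-1/c}$. Using auxiliary randomness, one can choose optimal potentials bounded by $C$ such that the law of $(G,\alpha,\beta)$ is invariant under row permutations, column permutations, and transposition, and such that for all $p\ge1$*

$$\|\alpha_i\|_{L^p}\le C_pM^{-1/c},\qquad \big\|\max_i|\alpha_i|\big\|_{L^p}\le C_pM^{-1/c}\log^2M.$$

**3.2. Proof of parts (i) and (ii).** Fix a pixel and permute the labels in each channel so that the true label is $(0,0)$. Let $\alpha,\beta$ be the potentials of Lemma 3.2 for the submatrix $(g_{ij})_{i,j\ge1}$. By invariance, $\mathbb E\alpha_i=\mathbb E\beta_j=\tau/2$. For $i,j\ge1$ set

$$\alpha_0'=\beta_0'=\frac{g^*}2,\qquad \alpha_i'=\min\Big\{\alpha_i,\,g_{i0}-\frac{g^*}2\Big\},\qquad \beta_j'=\min\Big\{\beta_j,\,g_{0j}-\frac{g^*}2\Big\}. \tag{3.2}$$

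Then $\gamma(i,j)=\alpha_i'+\beta_j'$ satisfies $\gamma\le g$, with equality at $(0,0)$.

Put $\tau'=2\mathbb E\alpha_1'=2\mathbb E\beta_1'$. Since $g_{10}$ is independent of $(\alpha_1,g^*)$, estimates (2.2), (2.3) and Lemma 3.2 give, for $\eta\le K\tau$,

$$0\le\tau-\tau'=2\,\mathbb E\big(\alpha_1+g^*/2-g_{10}\big)_+\le C(\tau+\eta)^{c+1}\le C\tau/N. \tag{3.3}$$

The mean $\mathbb E\gamma(t)$ equals $\eta$, $(\eta+\tau')/2$, or $\tau'$ according as two, one, or none of the coordinates of $t$ are correct. If $\eta<\tau'$, Lemma 2.1 gives recovery. This proves (i).

For (ii), at each pixel put mass $1/N$ on the true label and on each entry of an optimal assignment of the submatrix. All marginals are uniform, so the regularizer vanishes and

$$\mathbb E\min\mathcal E\le n^2\Big(\tau+\frac{\eta-\tau}N\Big).$$

Lemma 2.2 gives the first claim. Under the additional hypotheses, (2.8) gives

$$\tau'+(\eta-\tau')a_n\le\tau+\frac{\eta-\tau}N+o(1).$$

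Hence $\limsup a_n\le1/N+(\tau-\tau')/(\eta-\tau)$, and (3.3) gives the second claim. ∎

**3.3. Collapse to the ramp.** For a pair $\zeta=(\zeta_1,\zeta_2)$ of vectors in $\mathbb R^N$, each with sum zero, define

$$S_x(\zeta)=\max_{h\in\mathcal D(g(x,\cdot))}\langle h,\zeta\rangle.$$

By duality, $T_x(\nu)\ge T_x(\bar\mu)+S_x(\nu-\bar\mu)$. The assignment problem is degenerate, so $S_x$ is not linear. The next lemma says that the resulting kink outweighs the attraction of the true match.

**Lemma 3.3.** *There are $K\ge1$ and $N_0$, depending only on $c$, such that $N\ge N_0$ and $\eta\ge K\tau$ imply $\Phi(\zeta):=\mathbb ES_x(\zeta)>0$ for all $\zeta\ne0$.*

*Proof.* Let the true label be $(0,0)$ and put $\zeta^0=[\delta_{(0,0)}]-\bar\mu$.

*Step 1: It suffices to prove $\Phi(\pm\zeta^0)>0$.* Let $\zeta\ne0$. There are $i$ and a permutation $\omega$ with $\zeta_1(i)\ne\zeta_2(\omega i)$. With positive probability all costs on $\omega$ are below $1/8$ and all other costs are above $3/8$. On this event the potentials $\alpha_l=g_{l,\omega l}$, $\beta=0$ are optimal. They remain optimal if we add $\pm\frac18$ to $\alpha_i$ and subtract the same amount from $\beta_{\omega i}$. Since $S_x(\zeta)+S_x(-\zeta)\ge0$ always holds, it follows that

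$$\Phi(\zeta)+\Phi(-\zeta)>0. \tag{3.4}$$

The function $\Phi$ is sublinear. It is invariant under the group generated by transposition and by the row and column permutations fixing $0$. The vectors fixed by this group are the multiples of $\zeta^0$.

Suppose that $\Phi(\pm\zeta^0)>0$ and $\Phi(\zeta)\le0$. Then the group average of $\zeta$ must vanish. So $-\zeta$ is a sum of images of $\zeta$, which gives $\Phi(-\zeta)\le0$ and contradicts (3.4).

*Step 2: Dependence on the true cost.* Fix the false costs and place a variable $y$ at $(0,0)$. Let $A(y)$ be the assignment value, and let $A_0$ be the value of the submatrix $i,j\ge1$.

Let $\varphi(z)$ be the maximal dual value subject to $h_{00}=z$ and to the constraints at all other entries. This function is concave, and its maximizers form an interval with endpoints $\theta^-\le\theta^+\le\infty$. We have

$$A(y)=\max_{z\le y}\varphi(z)=\min\{A_0+y,\,A(\infty)\}.$$

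Consequently, with extrema taken over the optimal dual solutions,

$$A(y)=A_0+\min\{y,\theta^-\},\qquad \min h_{00}=\min\{y,\theta^-\},\qquad \max h_{00}=\min\{y,\theta^+\}. \tag{3.5}$$

Since $\langle h,\zeta^0\rangle=h_{00}-A(y)/N$, we obtain

$$\Phi(\zeta^0)=\mathbb E\min\{g^*,\theta^+\}-\frac{\mathbb EA(g^*)}N,\qquad N\Phi(-\zeta^0)\ge\mathbb EA_0-(N-1)\mathbb E\theta^-. \tag{3.6}$$

*Step 3: The width of the dual face.* Replace $g^*$ by an independent sample $\tilde g$ of $F$. The resulting matrix $G$ has independent identically distributed entries and almost surely a unique optimal permutation $\omega$. Choose $h\in\mathcal D(G)$ by Lemma 3.2 and put

$$\hat\tau=\mathbb Eh_{00}=\frac{\mathbb EA(\tilde g)}N,\qquad X_{ij}=\max_{h'\in\mathcal D(G)}h'_{ij}-h_{ij},\qquad Y_{ij}=h_{ij}-\min_{h'\in\mathcal D(G)}h'_{ij}.$$

By (3.1), $X_{i,\omega i'}=Y_{i',\omega i}$, so the two arrays are rearrangements of each other. By invariance, $X:=X_{00}$ and $Y:=Y_{00}$ have the same law.

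Let $W$ be the increase in the assignment value when the entry $(0,\omega0)$ is forbidden. Exchanging the partners of two rows shows that $W\le\sqrt c$. Raise this entry by $W$, so that $\omega$ is still optimal, and take optimal potentials for the raised matrix. Subtracting $W$ either from $\alpha_0$ or from $\beta_{\omega0}$ gives an element of $\mathcal D(G)$. Therefore

$$X+Y\ge W\qquad\text{if }\omega0\ne0. \tag{3.7}$$

To bound $W$ from below we condition on all entries but one, as in the analysis of auction prices in [9]. The entry $(0,j)$ is used exactly when it lies below a threshold $\theta_j$ determined by the other entries, and then $W=\theta_j-G_{0j}$. By (2.1),

$$\mathbb P(W\ge G_{0,\omega0})=\sum_j\mathbb EF(\theta_j/2)\ge2^{-c}\sum_j\mathbb EF(\theta_j)=2^{-c}.$$

Define $s\asymp\tau$ by $N(2s)^c=2^{-c-2}$. Row $0$ contains an entry below $s$ with probability at most $2^{-c-2}$. Also $\mathbb P(\omega0=0)=1/N\le2^{-c-2}$ for large $N$. Thus $\mathbb P(X+Y\ge s)\ge2^{-c-1}$, and so

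$$\mathbb EY\ge\mathbb E\min\{X,s\}\ge2^{-c-3}s\ge\tau/C. \tag{3.8}$$

Finally, $\theta_0=\theta^-$. Column symmetry and (3.7) give

$$\mathbb E(\theta^--\tilde g)_+=\frac{\mathbb EW}N,\qquad \frac{N-1}N\,\mathbb EW\le2\,\mathbb EY. \tag{3.9}$$

*Step 4: The two signs.* By (3.5), $\mathbb E\min\{\tilde g,\theta^-\}=\hat\tau-\mathbb EY$. Hence

$$\mathbb EA_0=(N-1)\hat\tau+\mathbb EY,\qquad \mathbb E\theta^-=\hat\tau-\mathbb EY+\mathbb EW/N.$$

With (3.6) and (3.9), this gives $N\Phi(-\zeta^0)\ge(N-2)\mathbb EY>0$.

For the other sign, put $Z=h_{00}+\min\{X,s\}$. Then $Z\le\theta^+$, and $Z$ is independent of $g^*$. By (3.8), (2.3), and Lemma 3.2,

$$\mathbb E\min\{g^*,\theta^+\}\ge\mathbb EZ-\mathbb E(Z-g^*)_+\ge\hat\tau+\tau/C-C\tau(\tau/\eta)^c.$$

Moreover $A(g^*)\le A(\tilde g)+(\theta^--\tilde g)_+$, so $\mathbb EA(g^*)/N\le\hat\tau+\sqrt c/N^2$. Since $N^{-2}=o(\tau)$, formula (3.6) gives $\Phi(\zeta^0)>0$ for large $K$ and $N_0$. ∎

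*Proof of Theorem 3.1(iii).* By Lemma 3.3 and compactness, $\mathbb ES_x(\zeta)\ge2\kappa\|\zeta\|$ for some $\kappa>0$ independent of $x$ and $n$. Each $S_x$ is Lipschitz with constant $\sqrt c/2$.

Apply Hoeffding's inequality in each residue class modulo $N$, at the points of a fixed finite net of the unit sphere. With probability at least $1-C'e^{-\ell^2/C'}$, a given block satisfies

$$\sum_{x\in Q}S_x(\zeta)\ge\kappa|Q|\,\|\zeta\|\qquad\text{for all }\zeta.$$

Take $\ell$ to be a sufficiently large multiple of $\sqrt{\log n}$. With probability tending to one, the inequality then holds on all blocks. On this event, (2.7) gives for every field $\mu$

$$\mathcal E(\mu)-\mathcal E(\bar\mu)\ge\kappa\sum_Q|Q|\,\|\mu_Q-\bar\mu\|+\Big(\frac{\lambda_n}{C'}-\sqrt c\,\ell\Big)J(\mu).$$

For large $n$ the right side is positive unless $\mu\equiv\bar\mu$. ∎

**3.4. Large search windows.** Part (i) lets the image grow while the window stays fixed. Up to lower order terms, the same threshold holds when the window is as large as the image. The failure statement needs no change, since the first bound in (ii) holds for every $n$.

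**Theorem 3.4.** *Fix $\varepsilon\in(0,1)$ and let $N\to\infty$, with $n\ge\log^5N$ and $\eta\le(1-\varepsilon)\tau$. For the regularizer (2.6) with $\lambda\ge\tau\log^8N$, and for any flow,*

$$1-a_n\le\frac C\varepsilon\cdot\frac\lambda\tau\cdot\frac{|Du^*|}{n^2}+o(1).$$

At the smallest such weight, recovery holds whenever the mean gradient of the flow is $o(\log^{-8}N)$. The proof is in Appendix B.

*Remark.* Consider block matching over a fixed number $B$ of pixels on which the flow equals $t^*$. For $t\ne t^*$ the $B$ costs are independent with law $F$. To see this, order the pixels by $x\cdot(t-t^*)$; each cost then involves a new site of $I_2$. Some false label has total cost at most $s$ with probability at most $N^2(2s)^{cB}$, while the true total has mean $B\eta$. Block matching therefore succeeds if $\eta=o(N^{-2/(cB)})$. Two pixels already reach the order of $\tau$, and three exceed it by a power of $N$.

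## 4. Memory requirements.

We now ask whether other variables would do better. We count the variables coupled by the regularizer, not the workspace needed to evaluate $T_x$. Let $\kappa_c=\frac12\int_0^\infty e^{-s^c}ds$, so that $\kappa_1=\frac12$.

**Theorem 4.1.** (i) *For every lifting of dimension $m$, every admissible regularizer, every $n$, and every flow, the bounds (2.9) hold with*

$$e=\frac{\sqrt c}2\Big(\frac mL\Big)^{1/c}.$$

*In particular, recovery is impossible for $\eta>e$.*

(ii) *Given $\delta,\varepsilon\in(0,1)$, there is $q_0=q_0(c,\delta,\varepsilon)$ with the following property. If $L^\delta\le m\le L/q_0$, there is a lifting of dimension at most $m$, with a convex admissible regularizer of TV type, such that $\mathcal E([u])=E(u)$ for all $u$. Under (2.5), it recovers the flow whenever*

$$\eta\le(1-\varepsilon)\,\kappa_c\Big(\frac mL\Big)^{1/c}.$$

For $c=1$ and $m=2N-1$, the optimal threshold is thus $(1+o(1))/N$. The channelwise relaxation attains the fraction $\pi^2/12\approx0.82$ of it.

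*Proof of (i).* We use the Dyer–Frieze–McDiarmid inequality [4]. It states that if a linear program in nonnegative variables has $m$ deterministic equality constraints, a deterministic feasible point $\hat\pi$, and independent uniform costs on $[0,1]$, then its expected minimum is at most $m\max_t\hat\pi(t)$.

Each coordinate of the wrapped Gaussian noise has a symmetric unimodal density on $[-\frac12,\frac12]$. So $g^*$ is stochastically smaller than a false cost, and replacing it by one can only increase $\mathbb ET_x(\bar\mu)$.

After this replacement, the variables $U(t)=F(g(x,t))$ are independent and uniform, and $g\le\frac{\sqrt c}2U^{1/c}$ by (2.1). Jensen's inequality and the feasible point $\hat\pi\equiv1/L$ give

$$\mathbb ET_x(\bar\mu)\le\frac{\sqrt c}2\Big(\mathbb E\min_{[\pi]=\bar\mu}\langle U,\pi\rangle\Big)^{1/c}\le e.$$

Since $R(\bar\mu)=0$, Lemma 2.2 applies. ∎

*Proof of (ii).* Put $r=\lceil2/\delta\rceil$, $q=\lceil(1+\varepsilon/4)L/m\rceil$, and $b=\lceil q^{1/r}\rceil$. Partition $\Lambda$ into $\lceil L/q\rceil$ cells of at most $q$ labels. Within each cell, give the labels distinct strings of $r$ digits in base $b$.

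Let $V$ be spanned by the cell indicators, the $rb$ indicators of the events "digit $i$ equals $a$", and the two coordinate functions of $\Lambda$. Since $rb=O(r\sqrt m)$, we have $\dim V\le m$ for large $q_0$.

A label is determined by its cell and its digits. Hence $[\pi]=[\delta_t]$ forces $\pi=\delta_t$, and $T_x([\delta_t])=g(x,t)$. Let $\bar u(x)$ be the mean label, which is a linear function of $\mu(x)$, and set

$$R(\mu)=\lambda\max\Big\{\sum_x\|\nabla\bar u(x)\|_2,\ \tfrac14J(\mu)\Big\}.$$

This regularizer is convex, admissible, and of TV type. On fields $[u]$ the first term is at least the second, so $\mathcal E([u])=E(u)$.

It remains to construct the potentials for Lemma 2.1. Let $\bar\eta=\kappa_c(m/L)^{1/c}$ and $\vartheta=\varepsilon\bar\eta/(2r)$. Fix a pixel, and let $P_0$ be the cell of its true label. Set

$$\alpha(P_0)=g^*,\qquad \alpha(P)=\min_{t\in P}g(t)-r\vartheta\quad\text{for cells }P\ne P_0.$$

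Set $\beta_i(a)=0$ if $a$ is the $i$th digit of the true label. Otherwise let $\beta_i(a)$ be the minimum of $\vartheta$ and of all values $g(t)/r-g^*$, where $t\in P_0$ has $i$th digit $a$. For a label $t$ with cell $P$ and digits $a_1,\dots,a_r$, define

$$\gamma(t)=\alpha(P)+\sum_{i=1}^r\beta_i(a_i).$$

Outside $P_0$ we have $\gamma\le g$, because $\beta_i\le\vartheta$. If $t\in P_0$ has $k\ge1$ wrong digits, then $\gamma(t)\le g^*+k(g(t)/r-g^*)\le g(t)$. At the true label, $\gamma=g^*$.

By (2.1), the minimum of at most $q$ false costs has mean at least

$$\int_0^{1/2}(1-(2s)^c)^q\,ds=(1+o(1))\,\kappa_cq^{-1/c}\qquad(q\to\infty).$$

For large $q_0$ this is at least $(1-\varepsilon/3)\bar\eta$. Thus $\mathbb E\alpha(P)\ge(1-5\varepsilon/6)\bar\eta>\eta$ for $P\ne P_0$.

At most $b^{r-1}$ labels of $P_0$ share a given digit. For a wrong digit, (2.2) and (2.3) therefore give

$$\mathbb E\big(\vartheta-\beta_i(a)\big)\le C_rb^{r-1}\bar\eta^{\,c+1}\le C_r\,q^{-1/r}\bar\eta\le\vartheta/2$$

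for large $q_0$. So $\mathbb E\gamma$ exceeds $\eta$ by a fixed amount at every false label, and Lemma 2.1 applies. ∎

## 5. Conclusion.

On white noise textures with a pointwise data term, the dimension of a lifting limits the noise it can tolerate, whatever the regularizer. The channelwise relaxation has the optimal order for its dimension, and for gray values it asymptotically reaches about 82% of the optimum. Its threshold nevertheless tends to zero as the search window grows, while that of the energy it relaxes does not. The loss is milder for color images, where the order is $N^{-1/3}$. Correlated textures and data terms summed over patches are not covered by these results.

## Appendix A. Proof of Lemma 3.2.

The argument uses the expansion of the graph of cheap entries, which is also behind the bounds on dual variables in [6].

Take any optimal potentials and an optimal permutation $\omega$. Order the rows so that $\alpha_{(1)}\ge\dots\ge\alpha_{(M)}$, and order the columns likewise. Put $H=\lceil M/2\rceil$. For $1\le\rho<H$ let $\rho'=\min\{2\rho,H\}$, and let $s_\rho$ be the largest value of the minimal entry among all submatrices of size $\rho\times(M-\rho'+1)$.

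Consider the first $\rho$ rows and the columns matched to rows of rank at least $\rho'$. These columns have $\beta_j\ge-\alpha_{(\rho')}$, because $\alpha_i+\beta_{\omega i}\ge0$. Feasibility then gives

$$\alpha_{(\rho)}-\alpha_{(\rho')}\le s_\rho.$$

There are at most $(eM/\rho)^{3\rho}$ submatrices of this size, each with at least $\rho M/2$ entries. Hence

$$\mathbb P\big(MF(s_\rho)>6\log(eM/\rho)+2z\big)\le e^{-z}\qquad(z\ge0).$$

By (2.1), $\|s_\rho\|_{L^p}\le C_pM^{-1/c}\log(eM/\rho)$. Summing over $\rho,2\rho,4\rho,\dots$ gives

$$\big\|(\alpha_{(\rho)}-\alpha_{(H)})_+\big\|_{L^p}\le C_pM^{-1/c}\log^2(eM/\rho).$$

This bound is trivial for $\rho\ge H$, and it also holds for $\beta$.

Next, $\alpha_{(H)}+\beta_{(H)}$ is at most the minimal entry of some $H\times H$ submatrix. The probability that one of these minima exceeds $s$ is at most $4^Me^{-M^2F(s)/4}$. So the positive part of this sum has $L^p$ norm at most $C_pM^{-1/c}$. Altogether,

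$$\big\|(\alpha_{(\rho_1)}+\beta_{(\rho_2)})_+\big\|_{L^p}\le C_pM^{-1/c}\big(\log^2(eM/\rho_1)+\log^2(eM/\rho_2)\big).$$

By (3.1), the negative parts of the entries of $h$ are dominated by a rearrangement of their positive parts. Since $\frac1M\sum_\rho\log^{2p}(eM/\rho)\le C_p$, we obtain

$$\mathbb E\,\frac1{M^2}\sum_{i,j}|h_{ij}|^p\le C_pM^{-p/c},\qquad \big\|\max_{i,j}|h_{ij}|\big\|_{L^p}\le C_pM^{-1/c}\log^2M.$$

Normalize the potentials by $\sum\alpha_i=\sum\beta_j$. Then $\alpha_i$ is the mean of row $i$ of $h$ minus half the mean of $h$, so the same bounds hold for $\alpha$ and $\beta$. To get invariance, apply a uniformly random symmetry to $G$, select potentials by a fixed measurable rule, and undo the symmetry. This proves the moment bounds and the upper bound on $\mathbb EA(G)$.

For the lower bound, each row minimum exceeds $\frac12(2M)^{-1/c}$ with probability at least $\frac12$. ∎

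## Appendix B. Proof of Theorem 3.4.

Put $s=\tau\log^3N$ and $\ell=\lceil\log^4N\rceil$. Call a block $Q$ *good* if $u^*$ has a constant value $t^*$ on $Q$ and there are $\gamma_x\in V$, $x\in Q$, with

$$\gamma_x\le g(x,\cdot),\qquad \gamma_x(t^*)=g_x^*,\qquad \|\gamma_x\|_\infty\le s,\qquad \sum_{x\in Q}\big(\gamma_x(t)-g_x^*\big)\ge\frac{\varepsilon\tau}8|Q|\quad(t\ne t^*).$$

On a good block, (2.7) gives

$$\sum_{x\in Q}\big(T_x(\mu(x))-g_x^*\big)\ge\frac{\varepsilon\tau}8\sum_{x\in Q}\big(1-\pi_x(t^*)\big)-2s\ell J_Q(\mu).$$

For large $N$, (2.6) implies $R\ge2s\ell J$. Comparison with $[u^*]$ yields

$$\frac{\varepsilon\tau}8\sum_{x\text{ in good blocks}}\big(1-\pi_x(u^*(x))\big)\le\lambda|Du^*|+\sum_{x\text{ in other blocks}}g_x^*.$$

The blocks on which $u^*$ is not constant contain at most $4\ell^2|Du^*|\le C(\lambda/\tau)|Du^*|$ pixels. By (2.2) and the Cauchy–Schwarz inequality, it now suffices to show that a block with constant flow $t^*$ is good with probability $1-o(1)$.

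We first remove the dependence between pixels. Condition on $I_1(x)$ and $I_2(x+t^*)$ for $x\in Q$. With probability $1-o(1)$, the colors $I_1(x)$ have mutual distances above $2s$ and all $g_x^*$ are at most $s$.

Let $\theta=1-\varepsilon/2$, and let $G_x(y)$, for $x\in Q$ and $y\in\mathbb Z^2$, be independent variables of law $F$, independent of the conditioning. On the event above we couple them with $I_2$ so that

$$|I_1(x)-I_2(y)|\ge\min\{s,\theta G_x(y)\}\qquad(y\ne x+t^*). \tag{B.1}$$

For $y\in Q+t^*$, this holds by the triangle inequality. For any other $y$, generate $I_2(y)$ as follows. If exactly one $x$ has $\theta G_x(y)\le s$, then with probability

$$p_0=\theta^c\big(1-F(s/\theta)\big)^{1-|Q|}$$

place $I_2(y)$ at distance $\theta G_x(y)$ from $I_1(x)$, in a uniformly random direction. In all other cases, draw it uniformly outside the balls of radius $s$ around the colors $I_1(x)$. For large $N$ we have $p_0\le1$. Since $F(z)$ is proportional to $z^c$ for $z\le\frac12$, the resulting color is uniform, and (B.1) holds.

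Apply the construction (3.2) to the matrix with false costs $\theta G_x(x+t)$ and true cost $g_x^*$, scaling the potentials of Lemma 3.2 by $\theta$. Unconditionally, the resulting $\gamma_x$ are independent. As in (3.3), for $t\ne t^*$ and large $N$,

$$\mathbb E\big(\gamma_x(t)-g_x^*\big)\ge\frac{\theta\tau-\eta}2-\frac{C\tau}N\ge\frac{\varepsilon\tau}5.$$

By Lemma 3.2 and (2.2), $\|\gamma_x\|_\infty$ has $L^p$ norm at most $C_p\tau\log^2N$. It therefore exceeds $s$ with probability $O(\log^{-p}N)$, for every $p$. So with probability $1-o(1)$ all $\gamma_x$, $x\in Q$, are bounded by $s$, and then (B.1) gives $\gamma_x\le g(x,\cdot)$.

Finally, replace $\gamma_x$ by zero when $\|\gamma_x\|_\infty>s$. This changes its mean by $o(\tau)$. By Hoeffding's inequality, the truncated differences $\gamma_x(t)-\gamma_x(t^*)$ sum to less than $\varepsilon\tau|Q|/8$ with probability at most

$$\exp\Big(-\frac{\varepsilon^2\tau^2\ell^2}{Cs^2}\Big)\le\exp\Big(-\frac{\varepsilon^2\log^2N}C\Big).$$

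A union bound over the $N^2$ labels completes the proof. ∎
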